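# A sharp exponent for tuning parameter selection rules in nuclear norm regularized multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Summary:** The dual solution of nuclear norm regularized multivariate linear regression (NMLR) is a projection onto a convex set. Existing tuning rules bound its movement in the Frobenius norm, although a rank certificate needs only the spectral norm. For matrices of order $r$ this can cost a factor $\sqrt r$. We ask how much of that factor is unavoidable. For a design with condition number $s>1$, the answer is governed by

$$\alpha(s)=\frac1\pi\arcsin\left[\Big(\frac{s-1}{s+1}\Big)^2\right].$$

Near the largest tuning parameter $\lambda_{\max}$, the worst-case spectral-norm Lipschitz constant of the projection is $r^{\alpha(s)}$, up to one logarithm. There the projection has a dimension-free Lipschitz constant in the Schatten $\nu$-norm, $\nu\ge2$, exactly when $\nu<1/\alpha(s)$. At an arbitrary $\lambda$, the upper bound holds with $s\sqrt{\lambda_{\max}/\lambda}$ in place of $s$. This gives a safe sequential rule, and explicit examples show that its exponent cannot be lowered near $\lambda_{\max}$.

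## 1 Introduction

NMLR estimates a low-rank coefficient matrix by adding a nuclear norm penalty to the least squares loss (Yuan et al., 2007; Lu et al., 2012). The tuning parameter decides the rank, so it is useful to bound the rank at a new parameter from a solution already computed.

For the LASSO, screening rules serve this purpose. El Ghaoui et al. (2012) derived safe tests from duality. Tibshirani et al. (2012) obtained stronger tests by assuming a slope bound on the dual correlations. Wang et al. (2015) used the fact that the dual solution is a projection. Shang and Kong (2019a) carried the last idea to NMLR and obtained the rules PSR, PSRi, PSRfn and PSR+. They later treated related matrix models (Shang and Kong, 2019b, 2024). Each of the four rules places the dual solution in a Frobenius ball and then bounds a spectral norm by a Frobenius norm. This last step raises a question: *what is the Lipschitz constant of the NMLR projection in the spectral norm itself?*

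For an orthogonal design the projection clips singular values. The theory of the matrix absolute value then gives growth of order $\log r$ in the spectral norm, and dimension-free constants in all Schatten norms with $1<\nu<\infty$ (Kato, 1973; Davies, 1988; see also Potapov and Sukochev, 2011). For other designs the projection is not a function of singular values. Nghia (2024) characterized Lipschitz stability of nuclear norm problems, but in a fixed dimension, where the choice of norm plays no role. We know of no earlier bound for general designs that improves the order $\sqrt r$.

Our contributions are threefold.

1. We prove dimension-free Schatten estimates for every design. The key is an exact Sylvester equation for the difference of two solutions.
2. We show that the exponent $\alpha(s)$ is attained along a tuning path. Thus any fixed condition number above one turns logarithmic growth into polynomial growth.
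3. We derive a safe rank rule and show that a smaller exponent produces false rank certificates.

Several tools are borrowed. The Cayley transform of a Sylvester equation comes from alternating direction methods (Peaceman and Rachford, 1955). Balancing a contraction against the norm of a singular integral is the argument of Bojarski (1957) and Meyers (1963) for elliptic equations. We also need the sharp norm of triangular truncation, known for powers of two from Gohberg and Krein (1970). We deduce it for all exponents from Pichorides (1972) and Heinävaara (2025), without claiming priority for that lemma. Our examples use a matrix version of Pichorides' extremal functions.

Section 2 fixes notation and Section 3 states the results. Section 4 evaluates the exponent and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

Let $X\in\mathbb R^{n\times p}$ be nonzero and let $Y\in\mathbb R^{n\times q}$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Schatten norm $\|\cdot\|_{S_\nu}$ is the $\ell_\nu$ norm of the singular values, so $S_\infty$ is the spectral norm. The condition number $\operatorname{cond}(X)$ is the ratio of the extreme nonzero singular values.

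For $\lambda>0$, let $B^*(\lambda)$ solve

$$\min_B\ \tfrac12\|Y-XB\|_F^2+\lambda\|B\|_* .$$

Let $P$ be the Euclidean projection onto $\Omega_D=\{C:\|X^TC\|_2\le1\}$. The dual solution is $C^*(\lambda)=P(Y/\lambda)$, and the optimality conditions are

$$Y=XB^*(\lambda)+\lambda C^*(\lambda),\qquad X^TC^*(\lambda)\in\partial\|B^*(\lambda)\|_* .\tag{1}$$

Hence $B^*(\lambda)=0$ exactly when $\lambda\ge\lambda_{\max}=\|X^TY\|_2$. Also,

$$\sigma_i(X^TC^*(\lambda))<1\quad\Longrightarrow\quad\operatorname{rank}B^*(\lambda)\le i-1.\tag{2}$$

These facts are in Shang and Kong (2019a).

**Definition 2.1.** For $s,t\ge1$, let $L_\nu(r,s,t)$ be the least constant $L$ such that

$$\|P(Y_2)-P(Y_1)\|_{S_\nu}\le L\|Y_2-Y_1\|_{S_\nu}$$

whenever $\min(n,q)\le r$, $\operatorname{cond}(X)\le s$ and $\|X^TY_1\|_2,\|X^TY_2\|_2\le t$.

On a tuning path, $t$ corresponds to $\lambda_{\max}/\lambda$. Nonexpansiveness of $P$ gives $L_\infty\le\sqrt r$.

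## 3 Lipschitz constants and tuning parameter selection rules

### 3.1 The upper bound

The first result replaces the Frobenius norm by a smaller Schatten norm.

**Theorem 3.1.** *Let $\alpha=\alpha(s\sqrt t)$. If $\alpha<1/\nu\le1/2$, then for every $r$,*

$$L_\nu(r,s,t)\le\frac{4}{(1/\nu-\alpha)\cos\pi\alpha}.\tag{3}$$

*Consequently,*

$$L_\infty(r,s,t)\le\frac{7\,(1+\log r)\,r^{\alpha}}{(1/2-\alpha)\cos\pi\alpha}.\tag{4}$$

### 3.2 The lower bound

The exponent is attained even when only the tuning parameter moves.

**Theorem 3.2.** *For each $s>1$ there are $c_s>0$ and $r_s$ such that, for all $r\ge r_s$ and all $t>1$,*

$$L_\nu(r,s,t)\ge\begin{cases}c_s\,r^{\alpha(s)-1/\nu},&1/\alpha(s)<\nu\le\infty,\\ c_s(\log r)^{\alpha(s)},&\nu=1/\alpha(s).\end{cases}$$

*The two responses can be taken to be $Y/\lambda$ and $Y/\lambda_0$ for a single $Y$.*

Since $\alpha$ is smooth, the two theorems combine as follows.

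**Corollary 3.1.** *Fix $s>1$.*

*(i) For large $r$ and $1<t\le1+1/\log r$,*

$$c_s\,r^{\alpha(s)}\le L_\infty(r,s,t)\le C_s\,r^{\alpha(s)}\log r.$$

*(ii) For $\nu\ge2$, there is a $t>1$ with $\sup_rL_\nu(r,s,t)<\infty$ if and only if*

$$\sin\frac\pi\nu>\Big(\frac{s-1}{s+1}\Big)^2.$$

### 3.3 The rule

Suppose $0<\lambda<\lambda_0\le\lambda_{\max}$ and $C^*(\lambda_0)$ is known. Consider the test

$$\sigma_i(X^TC^*(\lambda_0))+L\Big(\frac1\lambda-\frac1{\lambda_0}\Big)\|X\|_2\|Y\|_2<1.\tag{5}$$

PSR is this test with $L=\|Y\|_F/\|Y\|_2$, which can equal $\sqrt r$.

**Theorem 3.3.** *(i) Let $L$ be the right side of (4), with $r=\min(n,q)$, $s=\operatorname{cond}(X)$ and $t=\lambda_{\max}/\lambda$. Then (5) implies $\operatorname{rank}B^*(\lambda)\le i-1$.*

*(ii) For each $s>1$ there is $c_s>0$ with the following property. For all large $r$ and every $t>1$, there are $X,Y\in\mathbb R^{r\times r}$ with $\operatorname{cond}(X)=s$, parameters $\lambda<\lambda_0<\lambda_{\max}\le t\lambda$, and an index $i$, such that (5) holds with $L=c_sr^{\alpha(s)}$ although $\operatorname{rank}B^*(\lambda)=i$.*

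### 3.4 Small tuning parameters

The exponent in Theorem 3.1 deteriorates as $t$ grows. The next two exponents do not depend on $t$.

**Theorem 3.4.** *(i) If $1/\nu=1/2-1/(4s)$, then $L_\nu(r,s,t)\le19s^{3/2}$ for all $r$ and $t$.*

*(ii) There are absolute constants $C,\eta_0>0$ such that, if $0<\eta\le\eta_0$ and $2\le\nu\le4\pi(1-C\eta)\eta^{-2}$, then $L_\nu(r,1+\eta,t)\le Ct\eta^{-3}$.*

We have $L_\infty\le r^{1/\nu}L_\nu$ and $\alpha(1+\eta)=(1+O(\eta))\eta^2/(4\pi)$. So for every fixed $t>1$, the growth exponent of $L_\infty$ is at most $1/2-1/(4s)$. As $s\to1$, it lies between $\alpha(s)$ and $(1+O(s-1))\alpha(s)$, uniformly in $t$.

## 4 Numerical values

The table evaluates the formula for $\alpha$.

| $s$ | 2 | 3 | $3+2\sqrt2$ | 10 | 100 |
|---|---|---|---|---|---|
| $\alpha(s)$ | 0.035 | 0.080 | 1/6 | 0.233 | 0.411 |
| $1/\alpha(s)$ | 28.2 | 12.4 | 6 | 4.28 | 2.44 |

Shang and Kong (2019a) simulate a $100\times5000$ Gaussian design, whose condition number is typically near $1.33$. At $\lambda=0.1\lambda_{\max}$, the exponent in (4) is then about $0.12$, against $0.5$ from nonexpansiveness. The gain is asymptotic: our constants are too large to improve PSR at that sample size.

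## 5 Conclusion

Near $\lambda_{\max}$, the unavoidable dimension factor in the sequential test (5) is $r^{\alpha(s)}$, up to a logarithm. We have not decided whether that logarithm is needed, or whether $\alpha(s\sqrt t)$ can be replaced by $\alpha(s)$ for every $t$. The lower bounds are worst-case statements, and our examples move quickly only over very short intervals of $\lambda$.

## Appendix A: Triangular truncation and linked pairs

### Appendix A1: The sharp truncation inequality

We use two published results.

**(H)** (Heinävaara, 2025.) For Hermitian matrices $V_1,V_2$ and $\beta\ge1$, there is a positive measure $\mu$ on $\mathbb R^2$ such that $\operatorname{tr}|aV_1+bV_2|^\beta=\int|ax+by|^\beta d\mu(x,y)$ for all real $a,b$.

**(P)** (Pichorides, 1972.) For $1<\beta<2$ there is $b_\beta>0$ such that, for all real $x,y$,

$$|y|^\beta\le\tan^\beta\!\Big(\frac\pi{2\beta}\Big)|x|^\beta-b_\beta\operatorname{Re}(|x|+iy)^\beta.$$

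**Lemma A.1.** *Given $a_i,b_j\in[-\infty,\infty]$, put $\epsilon_{ij}=1$ if $a_i>b_j$ and $\epsilon_{ij}=-1$ otherwise. For $2\le\nu<\infty$, entrywise multiplication by $\epsilon$ has norm at most $\gamma_\nu=\cot(\pi/2\nu)$ on complex $S_\nu$.*

*Proof.* The case $\nu=2$ is clear. Otherwise let $\beta\in(1,2)$ be the conjugate exponent, so that $\gamma_\nu=\tan(\pi/2\beta)$. By duality we may work in $S_\beta$.

Split $M=M_++M_-$ according to the sign of $\epsilon_{ij}$, and write

$$\begin{pmatrix}0&M_+\\M_-^*&0\end{pmatrix}=V_1+iV_2,\qquad V_1,V_2\text{ Hermitian}.$$

This matrix is nilpotent, because along any path in its directed graph the labels $a_i,b_j$ never increase, and they strictly decrease at every second step. The singular values of $2V_1$ and $2V_2$ are those of $M_++M_-$ and $M_+-M_-$, each repeated twice, apart from zeros. It suffices to prove $\|V_2\|_{S_\beta}\le\gamma_\nu\|V_1\|_{S_\beta}$.

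Define

$$\Psi(\zeta)=\operatorname{Re}(|\operatorname{Im}\zeta|+i\operatorname{Re}\zeta)^\beta=\frac\beta\pi\sin\frac{\pi\beta}2\int_0^\infty\log|1-\zeta^2/\tau^2|\,\tau^{\beta-1}d\tau.$$

For a square matrix, let $\Psi[\cdot]$ be the sum of $\Psi$ over its eigenvalues. Put

$$h(w)=\Psi[wV_1-V_2]-\Psi[wV_1],\qquad\operatorname{Im}w\ge0.$$

This function is continuous. Its first term is subharmonic, being a positive integral of logarithms of moduli of determinants. Its second term is harmonic for $\operatorname{Im}w>0$.

Since $wV_1$ is normal, the Bauer–Fike theorem and continuity match the two spectra within a distance independent of $w$. Hence $h(w)=O(|w|^{\beta-1})=o(|w|)$. By the Phragmén–Lindelöf principle,

$$h(i)\le\frac1\pi\int_{\mathbb R}\frac{h(u)}{1+u^2}\,du.$$

The scalar function $h_{x,y}(w)=\Psi(wx-y)-\Psi(wx)$ is harmonic and satisfies this formula with equality. For real $u$, (H) gives $h(u)=\int h_{x,y}(u)\,d\mu$. Fubini's theorem applies because $|h_{x,y}(u)|\le C(|x|^\beta+|y|^\beta)(1+|u|^{\beta-1})$. Thus $h(i)\le\int h_{x,y}(i)\,d\mu$.

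Nilpotency gives $h(i)=-\operatorname{tr}|V_1|^\beta=-\int|x|^\beta d\mu$, while $h_{x,y}(i)=\operatorname{Re}(|x|+iy)^\beta-|x|^\beta$. Therefore $\int\operatorname{Re}(|x|+iy)^\beta d\mu\ge0$. Integrating (P) completes the proof. ∎

### Appendix A2: Linked pairs

Let $W_i,N_i\succeq0$ with $W_iN_i=0$, for $i=1,2$. Call $(D,E)$ *linked through* $(W_i,N_i)$ if

$$W_1E+DN_2=0,\qquad EW_2+N_1D=0,$$

and $u^TDv=0$ whenever $W_1u=0$ and $W_2v=0$. For example, $(W_2-W_1,\,N_2-N_1)$ is linked.

Linking survives congruence. If $\Gamma_i\succ0$ and $a,b>0$, substitution shows that

$$\big(a\Gamma_1^{1/2}D\Gamma_2^{1/2},\ b\Gamma_1^{-1/2}E\Gamma_2^{-1/2}\big)\ \text{ is linked through }\ \big(a\Gamma_i^{1/2}W_i\Gamma_i^{1/2},\ b\Gamma_i^{-1/2}N_i\Gamma_i^{-1/2}\big).\tag{6}$$

**Lemma A.2.** *Let $(D,E)$ be linked and let $2\le\nu<\infty$.*

*(i) If $\hat D$ is $D$ padded with zeros, and $\hat E$ is any matrix of the same size with upper left block $E$, then $\|\hat D+\hat E\|_{S_\nu}\le\gamma_\nu\|\hat D-\hat E\|_{S_\nu}$.*

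*(ii) There is a linear map $\mathcal Q$ with $E=\mathcal Q(E-D)$, of norm at most $1/2+\nu/\pi$ on $S_\nu$, such that*

$$\|\mathcal Q(W_1M)\|_{S_\nu}\le\|N_2\|_2\|M\|_{S_\nu},\qquad\|\mathcal Q(MW_2)\|_{S_\nu}\le\|N_1\|_2\|M\|_{S_\nu}.$$

*Proof.* Use orthonormal eigenbases of $W_1-N_1$ on the left and $W_2-N_2$ on the right, with eigenvalues $x_i$ and $y_j$. Adding the two linking equations gives $(x_i^++y_j^+)E_{ij}+(x_i^-+y_j^-)D_{ij}=0$. Hence $(D+E)_{ij}=\omega(x_i,y_j)(D-E)_{ij}$, where

$$\omega(x,y)=\frac{x+y}{|x|+|y|}=\int_0^1\operatorname{sgn}((1-\tau)x+\tau y)\,d\tau.$$

Here we set $\operatorname{sgn}0=\omega(0,0)=-1$, which is consistent because $D_{ij}=0$ when $x_i=y_j=0$.

For each $\tau$, the integrand is a pattern from Lemma A.1. Give added rows the label $a_i=-\infty$ and added columns the label $b_j=+\infty$. Averaging over $\tau$ proves (i).

For (ii), let $\mathcal Q$ multiply entries by $(1-\omega)/2$. Its norm is at most $(1+\gamma_\nu)/2\le1/2+\nu/\pi$. The multiplier of $M\mapsto\mathcal Q(W_1M)$ vanishes unless $x_i>0>y_j$. In that case it equals

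$$\frac{x_i|y_j|}{x_i+|y_j|}=\int_0^\infty e^{-\tau/x_i}e^{-\tau/|y_j|}\,d\tau .$$

Its norm is therefore at most $\|N_2\|_2$. The other estimate is symmetric. ∎

## Appendix B: The proofs of results in Section 3

If $X=U_X\Sigma_XV_X^T$ is a thin singular value decomposition, then

$$P(Y)=(I-U_XU_X^T)Y+U_XP_{\Sigma_X}(U_X^TY),$$

where $P_{\Sigma_X}$ is the projection for the design $\Sigma_X$. We may thus assume that $X$ is symmetric positive definite, at the cost of adding $1$ to a Lipschitz constant. We may also rescale $(X,Y)$ to $(aX,Y/a)$. Put $G=X^2$ and $A=G^{-1}$. An unmarked norm below is the $S_\nu$ norm.

For $B=B^*(\lambda)$, define

$$Z=XC^*(\lambda),\qquad W=BZ^T,\qquad N=I-ZZ^T.$$

The form of the nuclear norm subdifferential and (1) give

$$W=(BB^T)^{1/2},\quad B=WZ,\quad N\succeq0,\quad WN=0,\quad(\lambda A+W)Z=X^{-1}Y.\tag{7}$$

Now take $\lambda=1$ and two responses with $\|XY_i\|_2\le t$. Set

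$$T_i=A+W_i,\quad D=W_2-W_1,\quad E=N_2-N_1,\quad\Delta=Y_2-Y_1.$$

If $B_i\ne0$ and $(u,v)$ is its top singular pair, then $t\ge u^TXY_iv=\|B_i\|_2\,u^TGu+1$. Hence

$$A\preceq T_i\preceq t\|A\|_2I.\tag{8}$$

By (7), $X^{-1}Y_iY_i^TX^{-1}=T_i^2-AN_iA$. Subtracting these two identities yields

$$T_1D+DT_2-AEA=F_0:=X^{-1}\Delta Z_2^TT_2+T_1Z_1\Delta^TX^{-1}.\tag{9}$$

Subtracting the two equations $T_iZ_i=X^{-1}Y_i$ yields

$$P(Y_2)-P(Y_1)=X^{-1}T_1^{-1}(X^{-1}\Delta-DZ_2).\tag{10}$$

### Proof of Theorem 3.1

Put $\kappa=s\sqrt t$. If $\kappa=1$, both responses lie in $\Omega_D$ and there is nothing to prove. Otherwise set

$$k=\frac{\kappa-1}{\kappa+1},\qquad c=\cos\pi\alpha,\qquad\rho=\tan\frac{\pi\alpha}2,$$

so that $k^2=\sin\pi\alpha$. Scale $X$ so that the least eigenvalue of $A$ is $1/\kappa$. By (8), $H_i=T_i^{-1}$ has spectrum in $[1/\kappa,\kappa]$.

*Step 1: a linked pair.* Let $E'=H_1AEAH_2$ and $W_i'=W_i+W_iGW_i=W_iGT_i$. Then $W_i'H_iA=W_i$ and $N_iAH_i=N_i$. Consequently,

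$$W_1'E'=W_1EAH_2=-DN_2,\qquad E'W_2'=H_1AEW_2=-N_1D.$$

Also $W_i'\succeq0$ has the same kernel as $W_i$. So $(D,E')$ is linked through $(W_i',N_i)$.

*Step 2: a Cayley transform.* Put $\Gamma_i=I+H_i$, $K_i=(H_i-I)\Gamma_i^{-1}$ and $Q_i=\Gamma_i^{-1/2}H_iX^{-1}$. We have $\|K_i\|_2\le k$, and $\|Q_i\|_2\le1$ because $H_iAH_i\preceq H_i$. Define

$$\tilde D=\Gamma_1^{1/2}D\Gamma_2^{1/2},\qquad\tilde E=2\Gamma_1^{-1/2}E'\Gamma_2^{-1/2}.$$

Multiply (9) by $H_1$ on the left and $H_2$ on the right, and use

$$2(H_1D+DH_2)=\Gamma_1D\Gamma_2-(H_1-I)D(H_2-I).$$

This gives

$$\tilde D-K_1\tilde DK_2=\tilde E+F,\qquad F=2Q_1\Delta Z_2^T\Gamma_2^{-1/2}+2\Gamma_1^{-1/2}Z_1\Delta^TQ_2^T.$$

Here $\|F\|\le4\|\Delta\|$, and $(c\tilde D,\tilde E)$ is linked by (6).

*Step 3: dilation.* The matrices

$$J_i=\frac1k\begin{pmatrix}K_i&(k^2I-K_i^2)^{1/2}\\(k^2I-K_i^2)^{1/2}&-K_i\end{pmatrix}$$

are symmetric and orthogonal. Thus $\mathcal J(M)=J_1MJ_2$ is an isometric involution of $S_\nu$. Pad $\tilde D$ and $F$ with zeros to obtain $\hat D$ and $\hat F$, and define

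$$\hat E=(1-k^2\mathcal J)\hat D-\hat F.$$

Its upper left block is $\tilde E$. The identity $(1+\rho\mathcal J)(1-k^2\mathcal J)=c(1-\rho\mathcal J)$ gives

$$c\hat D-\hat E=\rho\mathcal J(c\hat D+\hat E)+(1+\rho\mathcal J)\hat F.$$

The assumption $\alpha<1/\nu$ says exactly that $\rho\gamma_\nu<1$. Lemma A.2(i) therefore gives

$$2c\|\tilde D\|\le(1+\gamma_\nu)\|c\hat D-\hat E\|\le\frac{(1+\gamma_\nu)(1+\rho)}{1-\rho\gamma_\nu}\|F\|\le\frac{2\|F\|}{\sin\big(\frac\pi2(\frac1\nu-\alpha)\big)}\le\frac{4\sqrt2\,\|\Delta\|}{1/\nu-\alpha}.$$

*Step 4: return to the projection.* By (10),

$$P(Y_2)-P(Y_1)=X^{-1}H_1X^{-1}\Delta-Q_1^T\tilde D\Gamma_2^{-1/2}Z_2,$$

which has norm at most $\|\Delta\|+\|\tilde D\|$. Including the initial reduction,

$$L_\nu\le2+\frac{2\sqrt2}{c(1/\nu-\alpha)}.$$

Since $c(1/\nu-\alpha)\le1/2$, this implies (3). For (4), use $L_\infty\le r^{1/\nu}L_\nu$ with $1/\nu=\alpha+(1/2-\alpha)/(1+\log r)$. ∎

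### Proof of Theorem 3.2

Now put $k=(s-1)/(s+1)$, $\alpha=\alpha(s)$ and $c=\cos\pi\alpha$. The constants $c_s,C_s>0$ may change from line to line. Let $m$ be even.

*Step 1: a limiting linear system.* Let $K$ be any symmetric matrix of order $2m$ or $2m+1$ whose extreme eigenvalues are $\pm k$. Define

$$G=(I+K)(I-K)^{-1},\qquad X=G^{1/2},\qquad\Gamma=I+G=2(I-K)^{-1}.$$

Then $\operatorname{cond}(X)=s$. For small $\varepsilon>0$, let $\tilde W$ be diagonal with entry $\varepsilon^{2i}$ in position $i$, and let $\tilde N$ be diagonal with entry $\varepsilon^{2j+1}$ in position $m+j$, for $1\le i,j\le m$. All other entries are zero. Set

$$W=\Gamma^{-1/2}\tilde W\Gamma^{-1/2},\quad N=\Gamma^{1/2}\tilde N\Gamma^{1/2},\quad Z=(I-N)^{1/2},\quad Y=XW+X^{-1}Z.$$

Since $WN=0$, we have $Z\in\partial\|W\|_*$, so $B^*(1)=W$. Also $\lambda_{\max}>1$, and $\lambda_{\max}\to1$ as $\varepsilon\to0$.

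For fixed $m$, nonexpansiveness bounds the difference quotients of $C^*$ at $\lambda=1$, uniformly in small $\varepsilon$. Choose $\lambda_0\downarrow1$ along which they converge, and denote the resulting derivatives by dots. From (7),

$$(A+\dot W)Z+(A+W)\dot Z=0,\qquad\dot N=-\dot ZZ^T-Z\dot Z^T,\qquad W\dot N+\dot WN=0.$$

Put $\tilde D=\Gamma^{1/2}\dot W\Gamma^{1/2}$ and $\tilde E=2\Gamma^{-1/2}\dot N\Gamma^{-1/2}$. The last equation becomes

$$\tilde W_{aa}\tilde E_{ab}+2\tilde D_{ab}\tilde N_{bb}=0\quad\text{for all }a,b.\tag{11}$$

Now let $\varepsilon\to0$ along a convergent subsequence, keeping the same names for the limits. We obtain $\dot Z=-I-G\dot W$ and $\dot N=2I+G\dot W+\dot WG$. Equivalently,

$$\dot C^*=-X^{-1}-X\dot W,\qquad\tilde E=\tilde D-K\tilde DK+2(I-K).\tag{12}$$

Consider the first two blocks of size $m$. By (11), $\tilde E_{11}=0$ and $\tilde D_{22}=0$. The ratio $\varepsilon^{2i}/\varepsilon^{2j+1}$ tends to infinity for $i\le j$ and to zero for $i>j$. Hence $U=\tilde D_{12}$ is upper triangular and $\Lambda=\tilde E_{12}$ is strictly lower triangular.

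*Step 2: the design.* Let $\Sigma$ be the skew-symmetric $m\times m$ matrix with ones above the diagonal. It is skew-circulant, with eigenvalues

$$\pm i\cot\frac{(2j-1)\pi}{2m},\qquad1\le j\le m/2.$$

Put $J=\Sigma|\Sigma|^{-1}$, so that $J^T=-J$ and $J^2=-I$. The matrix $O=(I+J)/\sqrt2$ is orthogonal, and $O^2=J$. Choose

$$K=k\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.$$

With $\mathcal A(M)=M-k^2OM^TO$, the off-diagonal block of (12) reads

$$\mathcal A(U)-\Lambda=\sqrt2\,k(I+J).\tag{13}$$

The principal power of $\Sigma$ is $\Sigma^\alpha=|\Sigma|^\alpha e^{\pi\alpha J/2}$. Since $e^{\pi\alpha J}=cI+k^2J$, we have

$$\mathcal A(\Sigma^\alpha)=c(\Sigma^\alpha)^T,\qquad\mathcal A(I)=I-k^2J.\tag{14}$$

*Step 3: an approximate solution.* The matrix $V=\Sigma+\mathbf 1\mathbf 1^T$ is upper triangular with unit diagonal, and so is $V^\alpha$. We have

$$V^\alpha-\Sigma^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\tau^\alpha\big[(\tau I+\Sigma)^{-1}-(\tau I+V)^{-1}\big]d\tau.$$

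Both $\Sigma$ and $V$ have positive semidefinite symmetric part, so both resolvents have spectral norm at most $1/\tau$. Their difference has rank one and norm at most $\min(2/\tau,m/\tau^2)$. Therefore

$$\|V^\alpha-\Sigma^\alpha\|_F\le3m^\alpha.$$

Take $a=-\sqrt2/k$ and $b=\sqrt2(k+1/k)/c$, and define

$$U_1=aI+bV^\alpha,\qquad\Lambda_1=bc\big((V^\alpha)^T-I\big).$$

These matrices are upper triangular and strictly lower triangular, respectively. By (14), they satisfy (13) up to a residual of Frobenius norm at most $C_sm^\alpha$.

Subtract the two equations and take the inner product with $U-U_1$. The term $\Lambda-\Lambda_1$ drops out, and $\langle M,\mathcal A(M)\rangle\ge(1-k^2)\|M\|_F^2$. It follows that

$$\|U-aI-b\Sigma^\alpha\|_F\le C_sm^\alpha.\tag{15}$$

*Step 4: the size of $U$.* For $j\le m/4$, the eigenvalue formula gives $\sigma_j(\Sigma^\alpha)\ge(m/4j)^\alpha$. By Weyl's inequality and (15),

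$$\|U\|_2+|a|\ge b(m/4j)^\alpha-C_sm^\alpha j^{-1/2}.$$

Since $\alpha<1/2$, a large fixed $j=j(s)$ gives $\|U\|_2\ge c_sm^\alpha$ for all large $m$. At $\nu=1/\alpha>2$, summing the harmonic series gives $\|\Sigma^\alpha\|\ge c_s(m\log m)^\alpha$. By (15), a bound of the same form holds for $\|U\|$.

In the limits of Step 1, (12) gives

$$\frac{\|C^*(\lambda_0)-C^*(1)\|}{\|Y/\lambda_0-Y\|}\longrightarrow\frac{\|X^{-1}+X\dot W\|}{\|X^{-1}\|}\ge c_sm^{-1/\nu}\|U\|-1.$$

Choose $\varepsilon$ small, and then $\lambda_0$ close to $1$. This proves the theorem for $r=2m$. For other $r$, pad $X$ with an identity block and $Y$ with zeros. ∎

### Proof of Theorem 3.3

For (i), apply (4) to $Y/\lambda$ and $Y/\lambda_0$. Weyl's inequality and (5) give $\sigma_i(X^TC^*(\lambda))<1$, so (2) applies.

For (ii), we add one coordinate that converts the large derivative into a rank change. Keep $K,\tilde D,\tilde E,U$ from the preceding proof, and put $\mu=\|U\|_2\ge c_sm^\alpha$. The first diagonal block of (12) gives

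$$\tilde D=\begin{pmatrix}-2I&U\\U^T&0\end{pmatrix}.$$

So $\|\tilde D\|_2\le\mu+2$, and some unit vector $f$ satisfies $f^T\tilde Df\le-\mu$. Put $x=Kf/k$, a unit vector with $Kx=kf$.

Pad these objects with one zero coordinate, whose basis vector is $e$. Let $R$ be the rotation in the plane of $x$ and $e$ with $R^Te=e\cos\theta+x\sin\theta$. Put $K'=RKR^T$. Then

$$\|K'-K\|_F\le3\theta,\qquad K'e=k\sin\theta\,Rf.$$

Apply Step 1 to $K'$, obtaining $\tilde D'$ and $\tilde E'$. By (11) and symmetry, at every position other than $(e,e)$ a prescribed one of these two matrices vanishes. The padded pair $(\tilde D,\tilde E)$ has the same prescribed zeros.

Since $W(\lambda_0)\succeq0$ and $\lambda_0>1$, we have $\tilde D'_{ee}\ge0$. Complementarity gives $\langle W(\lambda_0)-W(1),N(\lambda_0)-N(1)\rangle\le0$. Hence

$$\langle\tilde D'-\tilde D,\tilde E'-\tilde E\rangle=\tilde D'_{ee}\tilde E'_{ee}=\langle\tilde D',\tilde E'\rangle\le0.$$

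Subtracting the two systems (12) and pairing with $\tilde D'-\tilde D$ now gives

$$(1-k^2)\|\tilde D'-\tilde D\|_F\le6\theta(\mu+2)+6\theta+2.$$

For a small fixed $\theta=\theta(s)$ and large $m$, it follows that $(Rf)^T\tilde D'(Rf)\le-\mu/2$. The $(e,e)$ entry of (12) then yields

$$\tilde E'_{ee}\ge\tfrac12k^2\mu\sin^2\theta\ge c_sm^\alpha.$$

Fix a small $\varepsilon$ at which a bound of this form already holds. On the last $m+1$ coordinates, $\tilde N$ is positive definite except for its null vector $e$. By first-order eigenvalue perturbation, $N(\lambda_0)$ has at least $m+1$ eigenvalues of size at least $c_sm^\alpha(\lambda_0-1)$, for suitable $\lambda_0>1$ close to $1$. The order of this matrix is $2m+1$, so

$$\sigma_{m+1}(X^TC^*(\lambda_0))<1-c_sm^\alpha(\lambda_0-1).\tag{16}$$

Finally, in the definition of $Y$, replace $W$ by $W+\tau\Gamma^{-1/2}ee^T\Gamma^{-1/2}$. Complementarity with $N$ is preserved, so now $\operatorname{rank}B^*(1)=m+1$. For sufficiently small $\tau>0$, both (16) and $\lambda_0<\lambda_{\max}<t$ persist by continuity.

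We also have $\|X\|_2\|Y\|_2\le2s$. Thus (5) holds with $\lambda=1$, $i=m+1$ and $L=c_sm^\alpha$. Padding gives every large order $r$. ∎

### Proof of Theorem 3.4

Scale $X$ so that $G$ has spectrum in $[1/s,s]$.

*Part (i).* Put $\xi=B+Z$ and $R=B-Z$. Then $R$ is obtained by applying the odd function $\varphi(x)=x+|x-1|-|x+1|$ to the singular values of $\xi$. Pass to symmetric dilations and their eigenbases. The map taking $\xi_2-\xi_1$ to $R_2-R_1$ multiplies entries by

$$1+\omega(x_i-1,y_j-1)-\omega(x_i+1,y_j+1)\in[-1,1].$$

Its norm is at most $1$ on $S_2$ and at most $1+2\gamma_4=3+2\sqrt2$ on $S_4$. Interpolation bounds its norm on $S_\nu$ by $(3+2\sqrt2)^{1/s}$. From (1),

$$(\xi_2-\xi_1)+(G-I)(G+I)^{-1}(R_2-R_1)=2(G+I)^{-1}X\Delta.$$

The right side has norm at most $\|\Delta\|$. Moreover,

$$\frac{s-1}{s+1}(3+2\sqrt2)^{1/s}\le e^{-0.23/s}\le1-\frac1{5s}.$$

Hence $\|\xi_2-\xi_1\|\le5s\|\Delta\|$. Since $P(Y)=X^{-1}(\xi-R)/2$, we get $L_\nu\le1+5(2+\sqrt2)s^{3/2}\le19s^{3/2}$.

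*Part (ii).* All implied constants here are absolute. Put $\delta=G-I$, so that $\|\delta\|_2\le\eta$. Define

$$S_i=I+W_i,\quad u_i=(2I+W_i)^{-1},\quad v_i=S_iu_i,\quad\Gamma_i=v_i^{-1}+\delta,$$

$$\check D=S_1D+DS_2,\qquad D^\circ=v_1\check Dv_2.$$

Substitution shows that $(D^\circ,E)$ is linked through $(W_iS_i/2,N_i)$. We also have

$$G(T_i+I)=\Gamma_iS_i,\qquad G(T_i-I)=\Gamma_iv_iW_i-2\delta u_i,\qquad S_1DS_2-v_1W_1DW_2v_2=2D^\circ.$$

Multiply (9) by $G$ on both sides and use $2(T_1D+DT_2)=(T_1+I)D(T_2+I)-(T_1-I)D(T_2-I)$. With $\Xi=2\delta u_1Du_2\delta$, we obtain

$$E-\Gamma_1D^\circ\Gamma_2=-\Xi+\delta u_1DW_2v_2\Gamma_2+\Gamma_1v_1W_1Du_2\delta-GF_0G.\tag{17}$$

Apply (6) to $(D^\circ,E)$ with $a=b=1$. Call the resulting pair $(\tilde D,\tilde E)$, linked through $(\tilde W_i,\tilde N_i)$. In spectral norm, $\tilde N_i=O(1)$ and $\Gamma_i^{1/2}W_i=\tilde W_i\cdot O(1)$.

Since $S_i\succeq I$, the map $M\mapsto S_1M+MS_2$ has an inverse of norm at most $1/2$. Thus $\|D\|=O(\|\tilde D\|)$, and

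$$2\|u_1Du_2\|\le\|u_1\check Du_2\|=\|S_1^{-1}\Gamma_1^{-1/2}\tilde D\Gamma_2^{-1/2}S_2^{-1}\|\le(\tfrac12+O(\eta))\|\tilde D\|.$$

Next, $\Gamma_i^{-1}=I/2+W_iu_i/2+O(\eta)$ and $\|\Gamma_i\|_2\le2+\eta$. Multiplying by $\Gamma_i^{1/2}$ gives

$$\Gamma_i^{-1/2}=\Pi_i+\tilde W_i\cdot O(1),\qquad\|\Pi_i\|_2^2\le\tfrac12+O(\eta).$$

Therefore (17) takes the form

$$\tilde E-\tilde D=-\Pi_1\Xi\Pi_2^T+\tilde W_1M_1+M_2\tilde W_2+F,$$

where

$$\|\Pi_1\Xi\Pi_2^T\|\le\tfrac14\eta^2(1+O(\eta))\|\tilde D\|,\qquad\|M_i\|=O(\eta\|\tilde D\|),\qquad\|F\|=O(t\|\Delta\|).$$

Using $u_1DW_2=u_1\check D-D$ and $W_1Du_2=\check Du_2-D$ in (17), we also get

$$\|\tilde E-\tilde D\|=O(\eta\|\tilde D\|+t\|\Delta\|).$$

Bound $\tilde E$ by Lemma A.2(ii) and add this last estimate. The result is

$$\|\tilde D\|\le\Big[\frac{\nu\eta^2}{4\pi}(1+O(\eta))+O(\eta)\Big]\|\tilde D\|+O(\nu t\|\Delta\|).$$

If $C$ is large enough, the bracket is at most $1-\eta$. Hence $\|D\|=O(t\eta^{-3}\|\Delta\|)$, and (10) finishes the proof. ∎

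## References

Bojarski, B. V. (1957). Generalized solutions of a system of differential equations of first order and of elliptic type with discontinuous coefficients. *Mat. Sbornik* 43.

Davies, E. B. (1988). Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.* 37.

El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. *Pacific J. Optim.* 8.

Gohberg, I. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* American Mathematical Society.

Heinävaara, O. (2025). Tracial joint spectral measures. *Invent. Math.* 239.

Kato, T. (1973). Continuity of the map $S\mapsto|S|$ for linear operators. *Proc. Japan Acad.* 49.

Lu, Z., Monteiro, R. D. C. and Yuan, M. (2012). Convex optimization methods for dimension reduction and coefficient estimation in multivariate linear regression. *Math. Program.* 131.

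Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.

Nghia, T. T. A. (2024). Geometric characterizations of Lipschitz stability for convex optimization problems. arXiv:2402.05215.

Peaceman, D. W. and Rachford, H. H. (1955). The numerical solution of parabolic and elliptic differential equations. *J. SIAM* 3.

Pichorides, S. K. (1972). On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.* 44.

Potapov, D. and Sukochev, F. (2011). Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Math.* 207.

Shang, P. and Kong, L. (2019a). Tuning parameter selection rules for nuclear norm regularized multivariate linear regression. arXiv:1901.06478.

Shang, P. and Kong, L. (2019b). Regularization parameter selection for low rank matrix recovery. arXiv:1909.06960.

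Shang, P. and Kong, L. (2024). Safe subspace screening for the adaptive nuclear norm regularized trace regression. arXiv:2404.07459.

Tibshirani, R., Bien, J., Friedman, J., Hastie, T., Simon, N., Taylor, J. and Tibshirani, R. J. (2012). Strong rules for discarding predictors in lasso-type problems. *J. R. Stat. Soc. B* 74.

Wang, J., Wonka, P. and Ye, J. (2015). Lasso screening rules via dual polytope projection. *J. Mach. Learn. Res.* 16.

Yuan, M., Ekici, A., Lu, Z. and Monteiro, R. (2007). Dimension reduction and coefficient estimation in multivariate linear regression. *J. R. Stat. Soc. B* 69.
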